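# Least Squares-Based Permutation Tests Against Arbitrary Monotone Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano and Tirlea test for monotone trend in a time series by permuting a studentized least squares slope. This paper finds the asymptotic error rates of their test over all monotone trends. There is a critical level $\alpha_*=(3-2\sqrt2)/4=0.0428\ldots$, which does not depend on the noise, kernel or bandwidth. Above it, the test detects every monotone trend that the slope can detect when the long-run variance is known. Below it, the power tends to zero against arbitrarily large trends. For $\alpha\le0.05$, the worst-case probability of declaring a nonincreasing trend to be increasing is exactly $1-\Phi(\sqrt{3(1-4\alpha)})$, which exceeds $0.041$ however small $\alpha$ is. This formula rests on a new sharp bound for the volume of central slabs of the cube, valid in every dimension. A small reweighting of the regressor removes both defects, keeps the level under i.i.d. sampling, and costs no asymptotic power.

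## 1. Introduction

A standard way to decide whether a time series is rising is to regress it on time and divide the slope by a standard error that allows for autocorrelation. Romano and Tirlea [15] calibrate this ratio by permuting the observations. In the model

$$Y_i=X_i+\lambda_i,\qquad i\in[n],\tag{1.1}$$

with stationary noise $X$ and monotone trend $\lambda$, they test

$$H_0:\ \lambda_1=\dots=\lambda_n .$$

Their test is exact for i.i.d. data and asymptotically valid under weak dependence. They study its power for local trends. To motivate restrictions on $\lambda$, their Example 4.1 considers a sequence dominated by its last term. There the statistic stalls at $\sqrt3$, although the test still rejects.

In this paper, we ask what the test does when nothing is assumed about $\lambda$ beyond monotonicity. Does it detect every large increase? Can it mistake a decrease for an increase?

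Related questions have been studied for other tests. Vogelsang [17] and Crainiceanu and Vogelsang [8] show that a shift in mean can inflate a variance estimator enough to destroy power. Pötscher and Preinerstorfer [14] give finite-sample results on size distortion and vanishing power for autocorrelation-robust tests in Gaussian regressions. For permutation tests, [7] develops the general theory of studentization, [16] treats the Mann–Kendall statistic, and [2] obtains non-Gaussian permutation limits when a few observations dominate. None of these papers determines the error rates of a studentized permutation test over all monotone trends. The difficulty is that the trend moves both the statistic and its critical value.

The intuition is as follows. Suppose the last few observations rise by a total of $A\sqrt n$. This adds $\sqrt3A$ to the normalized slope and $A^2$ to the variance estimate, so the statistic approaches $\sqrt3$ as $A$ grows. A random permutation sends these observations to nearly independent uniform positions. The permutation distribution is therefore that of a weighted sum of uniform variables, with weights determined by the trend.

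The distribution function of such a sum measures slabs of a cube. The smallest slab will govern the Type 2 error, and the largest slab will govern the Type 3, or directional, error.

Section 2 defines the test. Section 3 approximates the permutation distribution and gives the two slab inequalities. Section 4 contains the main results, and Section 5 gives a modified test. Proofs are collected in the supplement.

## 2. Preliminaries

For $y\in\mathbb R^n$, write $y^0=y-\bar y\mathbf 1$ and $s^2(y)=\|y^0\|_2^2/n$. The normalized least squares slope is

$$\nu(y)=\sum_{i=1}^n w_iy_i,\qquad w_i=\frac{i-(n+1)/2}{\sqrt{n(n^2-1)/12}} .$$

Let $b_n\to\infty$ with $b_n=o(n)$. Let $k_n(j)=k_n(-j)\in[0,1]$ be weights such that $k_n(0)=1$, $k_n(j)=0$ for $|j|>b_n$, and $k_n(j)\to1$ for each fixed $j$. For a fixed $\epsilon>0$, put

$$Q(y)=\frac1n\sum_{i,j}k_n(i-j)\,y^0_iy^0_j,\qquad \hat\tau^2(y)=\max\{Q(y),\epsilon\},\qquad T(y)=\frac{\nu(y)}{\hat\tau(y)} .$$

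The truncated kernel $k_n(j)=I\{|j|\le b_n\}$ gives the statistic of [15], up to a factor depending only on $n$. The Bartlett and Parzen kernels are also covered.

Let $\hat R_n(\cdot\,;y)$ be the c.d.f. of $T(y_\Pi)$, where $\Pi\sim\mathrm{Unif}(S_n)$. The permutation $p$-value is $\hat p_n(y)=\mathbb P\{T(y_\Pi)\ge T(y)\}$. The test rejects when $\hat p_n(Y)\le\alpha$, that is, when $T(Y)$ exceeds the $1-\alpha$ quantile of $\hat R_n(\cdot\,;Y)$. Write $\psi_n(\lambda)$ for its rejection probability under (1.1).

The following assumption is in force throughout.

**Assumption A.** The sequence $\{X_i\}$ is strictly stationary and ergodic, with mean zero and absolutely summable autocovariances. Its variance $\sigma^2$ and long-run variance $\tau^2$ both exceed $\epsilon$. Moreover,

$$\nu(X)\overset d\to N(0,\tau^2),\qquad Q(X)\overset p\to\tau^2 .$$

The two limits are the conclusions of Theorem 4.1 and Lemma 4.3 of [15]. For stationary Gaussian AR(1) noise they hold for all the weights above; see [1].

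*Notation.* The variables $U_1,U_2,\dots$ are i.i.d. uniform on $[-1,1]$, and $V_j=\sqrt3U_j$. The variable $Z$ is an independent standard Gaussian, and $z=\Phi^{-1}(1-\alpha)$. For a unit vector $a$, $G_a$ is the c.d.f. of $\sum_ja_jV_j$.

## 3. The permutation distribution

We begin with an approximation that requires no Lindeberg condition. The treatment of the numerator uses the coupling of Hájek [9].

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $y\in\mathbb R^n$ with $s^2(y)\ge\epsilon$,*

$$\sup_x\big|\hat R_n(x;y)-G_{a(y)}(x)\big|\le C(b_n/n)^{1/3},\qquad a(y)=y^0/\|y^0\|_2 .$$

We therefore need the extreme values of $G_a$ over all unit vectors in all dimensions. Geometrically, $\mathbb P(|\sum a_jU_j|\le t)$ is the volume of a central slab of width $t$ in the unit cube.

**Lemma 3.1.** *For every unit vector $a$,*

$$\mathbb P\Big(\sum_ja_jU_j>1\Big)\le\alpha_*:=\frac{3-2\sqrt2}4,$$

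*with equality for $a=(1,1)/\sqrt2$.*

**Theorem 3.2.** *For every unit vector $a$ and every $t\in[2/\sqrt5,1]$,*

$$\mathbb P\Big(\Big|\sum_ja_jU_j\Big|\le t\Big)\le\frac{1+t^2}2,$$

*with equality when $a=(a_1,a_2)$ and $a_1+a_2=1/t$.*

**Remark 3.1.** Lemma 3.1 is the case $t=1$ of a conjecture of V. Milman on minimal slabs. Barthe and Koldobsky [4] settled widths $t\le3/4$; see also [10]. The lemma is only a tool here, and a proof is included because we know of no published one.

For maximal slabs, dimensions two and three were treated by König and Koldobsky [12]. Brandenburg, De Loera, Luo and Meroni [5, Conjecture 4] conjecture that $(1+t^2)/2$ is the maximum in dimension four for $0.829\le t\le1$. Theorem 3.2 proves this for $t\ge0.895$, and in every dimension. Some further restriction on $t$ is needed in high dimensions, since the Gaussian limit violates the bound at $t=0.84$. ∎

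## 4. Testing against arbitrary monotone trends

### 4.1 The power function

If $\tau$ were known, the test rejecting when $\nu(Y)>\tau z$ would have power $\Phi(\nu(\lambda)/\tau-z)+o(1)$. It is consistent exactly when $\nu(\lambda)\to\infty$, and we take it as the benchmark. The first step is to find how much a trend can inflate the studentizer.

**Lemma 4.1.** *Let $\lambda=\lambda^{(n)}$ be any sequence of monotone vectors, and write $\nu=\nu(\lambda)$. Then $\mathbb P\{s^2(Y)\ge\epsilon\}\to1$, and*

$$s^2(\lambda)-o(\nu^2)\le Q(\lambda)\le\tfrac13\nu^2+o(\nu^2),\qquad \hat\tau^2(Y)=\tau^2+Q(\lambda)+o_p(1+\nu^2).$$

Let $c_n(\lambda)$ be the $1-\alpha$ quantile of

$$\frac{\sigma Z+n^{-1/2}\sum_i\lambda_i^0V_i}{\sqrt{\sigma^2+s^2(\lambda)}} .\tag{4.1}$$

**Theorem 4.1.** *For every $\alpha\in(0,1)$ and $M<\infty$, uniformly over monotone $\lambda$ with $|\nu(\lambda)|\le M$,*

$$\psi_n(\lambda)=\Phi\left(\frac{\nu(\lambda)-c_n(\lambda)\sqrt{\tau^2+Q(\lambda)}}{\tau}\right)+o(1).$$

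For local trends $\lambda_i=g(i/n)/\sqrt n$, we have $Q(\lambda)\to0$ and $c_n(\lambda)\to z$. This recovers the local power found in [15], without a contiguity assumption.

**Example 4.1.** (A recent shift) Use the truncated kernel. Let the last $\ell$ observations be raised by $A\sqrt n/\ell$, where $\ell\to\infty$ and $\ell\le b_n$. Then $\nu(\lambda)\to\sqrt3A$, $Q(\lambda)\to A^2$ and $s(\lambda)\to0$. The limiting power is

$$\Phi\Big(\sqrt3A/\tau-z\sqrt{1+A^2/\tau^2}\Big).$$

If $z>\sqrt3$, this is at most $\Phi(-\sqrt{z^2-3})$ for every $A$. At $\alpha=0.025$, no shift of this kind is detected with limiting probability above $0.18$. ∎

### 4.2 Type 2 errors

**Theorem 4.2.**

(i) *If $\lambda^{(n)}$ is nondecreasing and $\nu(\lambda^{(n)})\to\infty$, then $\hat p_n(Y)\le\alpha_*+o_p(1)$. Hence $\psi_n(\lambda^{(n)})\to1$ for every $\alpha>\alpha_*$.*

(ii) *If $\lambda^{(n)}=h_n(0,\dots,0,1,1)$ with $h_n/\sqrt n\to\infty$, then $\nu(\lambda^{(n)})\to\infty$ and $\hat p_n(Y)\overset p\to\alpha_*$. Hence $\psi_n(\lambda^{(n)})\to0$ for every $\alpha<\alpha_*$.*

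Thus the one-sided 5% test is consistent whenever the benchmark is, and the 4% test is not.

**Remark 4.1.** The laws $G_a$ are symmetric, so the critical level for the test based on $|T|$ is $2\alpha_*=0.0857\ldots$. The usual two-sided 5% test falls below it. If $T$ is compared with Gaussian quantiles, the same proof gives the one-sided critical level $1-\Phi(\sqrt3)=0.0416\ldots$. ∎

The failure also occurs for one of the most familiar trends.

**Example 4.2.** (Exponential growth) Let $\lambda_i=r^i$ with $r>1$, and put $A_n=n^{-1/2}r^n/(1-r^{-1})$. Dominated convergence gives $\nu(\lambda)\sim\sqrt3A_n$ and $Q(\lambda)\sim A_n^2$, so $T(Y)\overset p\to\sqrt3$. Read from its last entry, $a(Y)$ converges in $\ell^2$ to $(\sqrt{1-r^{-2}}\,r^{-j})_{j\ge0}$. By Theorem 3.1,

$$\hat p_n(Y)\overset p\to p(r)=\mathbb P\Big(\sqrt{1-r^{-2}}\sum_{j\ge0}r^{-j}U_j>1\Big)>0 .$$

As $r\downarrow1$, $p(r)\to1-\Phi(\sqrt3)$.

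For $r=2$, condition on the sum $S'$ of all terms but the first two, and note that $|S'|\le\sqrt3/4$. With $d=3\sqrt3/4-1$, Jensen's inequality gives

$$p(2)=\tfrac13\mathbb E(S'+d)_+^2\ge d^2/3>0.029 .$$

So at level $0.025$, the power against a series that doubles every period tends to zero. ∎

### 4.3 Type 3 errors

We now consider the probability of concluding that the trend increases when it is nonincreasing. Let

$$e(X)=\limsup_{n\to\infty}\ \sup_{\lambda_1\ge\dots\ge\lambda_n}\psi_n(\lambda).$$

**Theorem 4.3.**

(i) *If $\tau\le\sigma$ and $\alpha<1/2$, then $e(X)=\alpha$.*

(ii) *If $0<\alpha\le0.05$, then*

$$\sup_Xe(X)=1-\Phi\big(\sqrt{3(1-4\alpha)}\big),$$

*where the supremum is over all noise processes satisfying Assumption A. It is approached within the Gaussian AR(1) family.*

The worst-case error is $0.061$ at $\alpha=0.05$ and $0.045$ at $\alpha=0.01$. It decreases only to $0.0416\ldots$ as $\alpha\to0$.

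**Remark 4.2.** The supremum in (ii) is approached by persistent noise, but the noise is fixed before $n\to\infty$. For each such process, the rejection probability under $H_0$ tends to $\alpha$. The effect is therefore different from the size distortions in [14]. It comes from a drop in the last two observations which is large enough to dominate the permutation distribution, but too small to move the statistic much. ∎

## 5. A modified test

Both defects arise from the two ends of the series, where the regressor is bounded. Let $m=\lceil\sqrt{nb_n}\,\rceil$ and $\eta_n=(n/m)^{1/4}$, and define

$$\tilde w_i=w_i+\frac{\eta_n}{\sqrt n}\big(I\{i>n-m\}-I\{i\le m\}\big),\qquad\tilde\nu(y)=\sum_i\tilde w_iy_i .$$

Let $\tilde\psi_n(\lambda)$ be the rejection probability of the permutation test based on $\tilde\nu/\hat\tau$. Like any permutation test, it has level $\alpha$ in finite samples for i.i.d. data.

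**Theorem 5.1.** *For every $\alpha\in(0,1)$,*

$$\sup_{\lambda\ \mathrm{monotone}}\Big|\tilde\psi_n(\lambda)-\Phi\big(\tilde\nu(\lambda)/\tau-z\big)\Big|\to0 .$$

*Moreover, $\tilde\nu(\lambda)\ge\nu(\lambda)\ge0$ for nondecreasing $\lambda$, and $\tilde\nu(\lambda)\le\nu(\lambda)\le0$ for nonincreasing $\lambda$.*

At every level, the modified test is therefore asymptotically at least as powerful as the benchmark, uniformly over all nondecreasing trends. Its Type 3 error is asymptotically at most $\alpha$.

## 6. Conclusions

Over all monotone trends, the behavior of the studentized least squares permutation test depends sharply on the nominal level. The one-sided 5% test matches the consistency of the benchmark, and its asymptotic directional error is at most 6.1%. Lowering the level to 1% gives up consistency against exponential growth, while the worst-case directional error falls only to 4.5%. Additional weight on the ends of the regressor restores control of both errors.

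We have not treated the single level $\alpha=\alpha_*$ in Theorem 4.2, or levels above $0.05$ in Theorem 4.3(ii). Theorem 5.1 is asymptotic, and we have not studied the choice of $m$ and $\eta_n$ in finite samples.

## Supplement: proofs

### S.1 Proof of Theorem 3.1

We may assume that $b_n/n$ is small. Write $a=a(y)$ and $s=s(y)$, so that $\sum a_j=0$ and $\sum a_j^2=1$. Let $\varrho_j$ be the rank of $V_j$ among $V_1,\dots,V_n$. Take $\Pi$ to be the inverse of $j\mapsto\varrho_j$, which is uniform on $S_n$. Then

$$\nu(y_\Pi)/s=\sum_ja_jV_j+\sum_ja_j\zeta_j,\qquad\zeta_j=\sqrt n\,w_{\varrho_j}-V_j .$$

Given $V_1$, the variable $\varrho_1-1$ is binomial with parameters $n-1$ and $\frac12+V_1/\sqrt{12}$. Hence $\mathbb E\zeta_1^2\le C/n$. By exchangeability,

$$\mathbb E\Big(\sum a_j\zeta_j\Big)^2=\mathbb E\zeta_1^2-\mathbb E\zeta_1\zeta_2\le C/n .$$

Next, $Q(y_\Pi)/s^2=1+W$, where $W=\sum_{i\ne j}k_n(i-j)a_{\Pi(i)}a_{\Pi(j)}$. Put $p=\sum a_j^4\le1$, and let $(n)_k$ be the falling factorial. In the expansion of $\mathbb EW^2$, the products involving two, three and four distinct indices have expectations

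$$\frac{1-p}{(n)_2},\qquad\frac{2p-1}{(n)_3},\qquad\frac{3-6p}{(n)_4} .$$

The numbers of such products with nonzero weight are $O(nb_n)$, $O(nb_n^2)$ and $O(n^2b_n^2)$. Thus $\mathbb EW^2\le Cb_n/n$. Since $s^2\ge\epsilon$, we also have $|\hat\tau^2(y_\Pi)/s^2-1|\le|W|$.

Let $\delta=(b_n/n)^{1/3}$. Outside an event of probability $C\delta$, both $|\sum a_j\zeta_j|$ and $|W|$ are at most $\delta$. So, up to an error $C\delta$, $\hat R_n(x;y)$ lies between the values $G_a(x\pm\delta(1+|x|))$.

The density $f$ of $G_a$ is symmetric and log-concave with variance one. Hence $f\le1/\sqrt2$ by [11], and $|u|f(u)\le1/2$ by unimodality. Both values are therefore within $C\delta$ of $G_a(x)$. ∎

### S.2 Facts about sums of uniforms

In S.2–S.4, $S=\sum a_jU_j$ with $a_1\ge a_2\ge\dots\ge0$ and $\sum a_j^2=1$. Its characteristic function is $\varphi(\omega)=\prod\operatorname{sinc}(a_j\omega)$, where $\operatorname{sinc}x=\sin x/x$. The Fourier and spherical representations used below are standard in this subject [3, 10, 12].

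**Fourier bounds.** On $[0,\pi)$, the series $-\log\operatorname{sinc}x=x^2/6+x^4/180+\cdots$ has positive coefficients. Evaluating at $x=0.8$ for the second bound, we obtain

$$0\le\operatorname{sinc}x\le e^{-x^2/6-x^4/180}\ \text{ on }[0,\pi],\qquad\operatorname{sinc}x\ge e^{-x^2/6-0.0058x^4}\ \text{ on }[0,0.8].\tag{S.1}$$

If $a_j\le B$ for all $j\in J$, and $B\omega\ge2.2$, then

$$\prod_{j\in J}|\operatorname{sinc}(a_j\omega)|\le(B\omega)^{-\sum_Ja_j^2/B^2}.\tag{S.2}$$

Indeed, $x^{-2}\log x$ is decreasing and less than $1/6$ on $[2.2,\infty)$. So for $0\le x\le x_0$ with $x_0\ge2.2$, we have $|\operatorname{sinc}x|\le\exp(-x^2x_0^{-2}\log x_0)$. This follows from (S.1) when $x\le\pi$, and from $|\operatorname{sinc}x|\le1/x$ otherwise.

**Spherical representation.** Let $\xi_j$ be i.i.d. uniform on the unit sphere of $\mathbb R^3$, and let $R=|\sum a_j\xi_j|$. Then $S\overset d=RU$, with $U$ uniform on $[-1,1]$ and independent of $R$. Therefore, for $c\ge0$,

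$$4\,\mathbb E(S-c)_+=\mathbb Eh_c(R),\qquad h_c(R)=(R-c)_+^2/R .\tag{S.3}$$

Put $D=R^2-1=\sum_{i\ne j}a_ia_j\langle\xi_i,\xi_j\rangle$. Then

$$\mathbb ED=0,\qquad\mathbb ED^2=\frac23\sum_{i\ne j}a_i^2a_j^2\le\frac23,\qquad\mathbb ED^3=\frac89\sum_{i,j,k\ \mathrm{distinct}}a_i^2a_j^2a_k^2\le\frac43\mathbb ED^2 .\tag{S.4}$$

For the last identity, only triangles contribute, and $\mathbb E\langle\xi_1,\xi_2\rangle\langle\xi_2,\xi_3\rangle\langle\xi_3,\xi_1\rangle=1/9$.

**Two published inequalities.** We use

- $\mathbb P(|S|\le u)\ge u$ for $0\le u\le3/4$ [4, Theorem 2];
- $\mathbb E|S|\ge\sqrt{2/(3\pi)}$ [13], which also follows from [6, Theorem 1] on letting $p\uparrow1$.

Since $\mathbb E(S-c)_+=\frac12\mathbb E|S|-\int_0^c\mathbb P(S>u)\,du$, they imply

$$4\,\mathbb E(S-c)_+\ge(1-c)^2-0.079,\qquad0\le c\le3/4 .\tag{S.5}$$

### S.3 Proof of Lemma 3.1

The equality case is a direct calculation. We may assume $a_2>0$.

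**Case 1: $a_1+a_2\ge1$.** We first reduce to three weights. Put

$$d=a_1+a_2-1,\qquad e_1=1-a_1+a_2,\qquad e_2=1+a_1-a_2,\qquad e_3=d+e_1+e_2 .$$

Let $\kappa(r)=\mathbb P(a_1U_1+a_2U_2+rU_3>1)$ and $J_e(r)=(r-e)_+^3/r$. Inclusion–exclusion over the vertices of the cube gives

$$48a_1a_2\,\kappa(r)=2r^2+6d^2-J_d(r)-J_{e_1}(r)-J_{e_2}(r)+J_{e_3}(r).\tag{S.6}$$

The second derivative of $v\mapsto J_e(\sqrt v)$ is $\frac34e(v-e^2)_+v^{-5/2}$. Since $e_3=d+e_1+e_2$, the function $v\mapsto\kappa(\sqrt v)$ is concave. Applying the spherical representation to $\sum_{j\ge3}a_jU_j$ and using Jensen's inequality,

$$\mathbb P(S>1)\le\kappa\Big(\sqrt{1-a_1^2-a_2^2}\Big).$$

It remains to treat three weights, a case also covered by [12]. Relabel them so that $a_1\ge a_2\ge a_3$, and redefine $d$ and $\kappa=\kappa(a_3)$ accordingly. Then $d\ge0$, $a_3\le e_1\le e_2$, and $2a_1a_2=d^2+2d+a_3^2$.

Suppose $a_3\le d$. Then (S.6) gives

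$$\kappa=\frac1{12}-\frac{d(1-d)}{6(d^2+2d+a_3^2)},$$

which increases with $a_3$. If $d\le1/3$, replacing $a_3$ by $d$ gives $\kappa\le d/(6+6d)\le1/24$. If $d>1/3$, use $a_3^2\le1-(1+d)^2/2$. With $v=1/(1+d)\in[1/\sqrt2,3/4]$, this gives

$$\kappa\le\tfrac1{24}+\tfrac23\big(v-\tfrac34\big)^2\le\alpha_* .$$

Suppose $a_3>d$. Then $\kappa=(a_1+a_2+a_3-1)^3/(48a_1a_2a_3)$. Decrease $a_3$ while keeping the sum and the sum of squares fixed. The product $a_1a_2a_3$ has derivative $(a_1-a_3)(a_2-a_3)\ge0$ with respect to $a_3$. So $\kappa$ increases until either $a_3=d$, which has been treated, or $a_1=a_2$.

In the latter case $1/3\le a_3\le1/\sqrt3$. Along the curve $2a_1^2+a_3^2=1$, in this range, we have $a_1+a_3\ge1$ and

$$\frac{\mathrm d\log\kappa}{\mathrm da_3}=\frac{(a_1-a_3)(a_1+a_3-1)}{a_1^2a_3(2a_1+a_3-1)}\ge0 .$$

Hence $\kappa$ is at most its value at equal weights, which is $(3-\sqrt3)^3/48<0.0425$.

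**Case 2: $a_1\ge0.76$.** Let $S'=S-a_1U_1$. Integrate out $U_1$, and use (S.3) with $h_c(R)\le4R^2/(27c)$. This gives

$$\mathbb P(S>1)\le\frac{\mathbb E(S'-(1-a_1))_+}{2a_1}\le\frac{1+a_1}{54a_1}<0.04289<\alpha_* .$$

**Case 3: $a_1+a_2<1$ and $a_1<0.76$.** The periodic function $g(x)=\sum_{l\in\mathbb Z}(-1)^lI\{|x-3l|\le1\}$ is at most $I\{|x|\le1\}+I\{|x|\ge5\}$. Hoeffding's inequality gives $\mathbb P(|S|\ge5)<10^{-5}$. Expanding $g$ in its Fourier series,

$$\mathbb P(|S|\le1)\ge\frac{2\sqrt3}\pi\Big[\varphi\big(\tfrac\pi3\big)-\tfrac15\varphi\big(\tfrac{5\pi}3\big)-\sum_{k\ge7,\ \gcd(k,6)=1}\tfrac1k\big|\varphi\big(\tfrac{k\pi}3\big)\big|\Big]-10^{-5}.\tag{S.7}$$

*The first two terms.* Let $p=\sum a_j^4$. If $a_1\le1/2$, then $p\le1/4$. Otherwise

$$p\le a_1^4+(1-a_1)^2(1-a_1^2)=1-2a_1+2a_1^3 .$$

By convexity, $p\le1/4$ whenever $a_1\le0.6$, and $p\le0.358$ throughout this case.

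By (S.1), $\varphi(\pi/3)\ge0.83295-0.0059p$. If $a_1\le0.6$, then $\frac15\varphi(5\pi/3)\le0.00208e^{-4p}$. If $a_1>0.6$, exactly one factor of $\varphi(5\pi/3)$ is negative, so $\varphi(5\pi/3)\le0$. The function $0.0059p+0.00208e^{-4p}$ is convex and is below $0.00225$ at $p=0$ and $p=1/4$. In both situations, therefore,

$$\varphi(\pi/3)-\tfrac15\varphi(5\pi/3)\ge0.8307 .$$

*The remaining terms.* Put $\omega_0=7\pi/3$. We claim that $|\varphi(\omega)|\le e^{-5.18}(\omega_0/\omega)^4$ for $\omega\ge\omega_0$. For $a_1\le1/2$, this is (S.2) with $B=1/2$. For $a_1>1/2$, take $B=\max(1-a_1,0.31)\ge a_2$. Then (S.2) gives

$$|\varphi(\omega)|\le(a_1\omega)^{-1}(B\omega)^{-(1-a_1^2)/B^2}.$$

The total exponent of $1/\omega$ is at least $4$. So it suffices to check that

$$\Lambda:=\log(a_1\omega_0)+\frac{1-a_1^2}{B^2}\log(B\omega_0)\ge5.18 .$$

If $a_1\le0.69$, the second term equals $(1+a_1)\omega_0x^{-1}\log x$ with $x=B\omega_0\in[2.27,3.67]$. On this interval $x^{-1}\log x\ge0.354$, so $\Lambda\ge1.298+3.89$. If $a_1>0.69$, then $\Lambda\ge1.62+4.39\times0.82$. This proves the claim.

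The sum in (S.7) is consequently at most

$$0.0057\cdot7^4\Big(7^{-5}+\frac12\int_{10}^\infty x^{-5}dx\Big)<0.001 .$$

Thus $\mathbb P(|S|\le1)>0.9148>1-2\alpha_*$. ∎

### S.4 Proof of Theorem 3.2

Put $t_1=2/\sqrt5$. For two weights with $a_1+a_2=1/t$, we have $a_1-a_2\le t$. Hence

$$\mathbb P(|S|>t)=\frac{(a_1+a_2-t)^2}{4a_1a_2}=\frac{1-t^2}2,$$

which is the equality case.

**Part 1: $a_1\le2/3$.** Bound $I\{|x|\le t_1\}$ by its periodic extension with period $3t_1$. With $\omega=2\pi/(3t_1)=\pi\sqrt5/3$, the Fourier series gives

$$\mathbb P(|S|\le t_1)\le\frac23+\frac{\sqrt3}\pi\Big[\varphi(\omega)-\frac12\varphi(2\omega)+\sum_{k\ge4}\frac{|\varphi(k\omega)|}k\Big].$$

By (S.1), $\varphi(\omega)\le0.401$. Also $\varphi(2\omega)\ge0$, because $4\omega/3<\pi$. By (S.2) with $B=2/3$, the sum is at most

$$(2\omega/3)^{-9/4}\int_{3.5}^\infty x^{-13/4}dx<0.0098 .$$

Hence $\mathbb P(|S|\le t_1)<0.8932<t_1$. The function $t\mapsto\mathbb P(|S|\le t)$ is concave and vanishes at zero. So for $t\ge t_1$ it is at most $t\le(1+t^2)/2$.

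**Part 2: $a_1>2/3$.** The case $a_1=1$ is trivial. Otherwise, write $a=a_1$, $\rho=\sqrt{1-a^2}$ and $S=aU_1+\rho S_0$. The sum $S_0$ again has a unit weight vector, and $R$ and $D$ now refer to $S_0$. Put

$$L(c)=\mathbb E(S_0-c)_+,\qquad\gamma=\frac{a-t}\rho\ge-\frac1{\sqrt5},\qquad M=\frac{a+t}\rho .$$

Integrating out $U_1$ gives

$$\mathbb P(|S|>t)=\frac\rho a\,[L(-\gamma)-L(M)],\qquad L(-c)=L(c)+c .$$

Suppose first that $\gamma\ge1$. Then $\mathbb P(|S|>t)\ge\rho\gamma/a=1-t/a$. The function $a-\sqrt{1-a^2}$ is increasing, and at $a=2t/(1+t^2)$ it is at most $t$, because $(1-t)^2(1+t)\ge0$. Since $a-\rho\ge t$, it follows that $a\ge2t/(1+t^2)$. Thus $1-t/a\ge(1-t^2)/2$, as required.

Now let $\gamma<1$, and define

$$\theta=(1-|\gamma|)^2-4L(|\gamma|)+4L(M),\qquad\Delta=t-\frac{1-ta}\rho=t-\sqrt{1+\gamma^2-t^2}.$$

Then $4[L(-\gamma)-L(M)]=(1+\gamma)^2-\theta$. Combining this with the identity

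$$(a+\rho-t)^2-2a\rho(1-t^2)=(t(a+\rho)-1)^2=\rho^2\Delta^2,$$

we obtain

$$\mathbb P(|S|>t)=\frac{1-t^2}2+\frac\rho{4a}(\Delta^2-\theta).$$

It suffices to show that $\theta\le\Delta^2$.

Two estimates will be used repeatedly. First, $(x-M)_+\le27x_+^4/(256M^3)$ and $\mathbb ES_0^4\le1/3$ give $4L(M)\le0.071M^{-3}$. Second, for $0<\gamma<1$, put $\ell(R)=(1-\gamma)^2+\frac12(1-\gamma^2)D$. Then $\mathbb E\ell(R)=(1-\gamma)^2$, and

$$h_\gamma(R)-\ell(R)=(R-1)^2\Big(\frac{\gamma^2}R-\frac{1-\gamma^2}2\Big),\qquad R\ge\gamma .\tag{S.8}$$

*(a) $\gamma\le0$.* Here $M>2$, so (S.5) gives $\theta\le0.088$. If $a\le t_1$, then $(1-ta)/\rho\le(1-t_1a)/\rho$. The latter is decreasing on $[2/3,t_1]$, and so is at most $0.542$. If $t_1<a\le t$, then $(1-ta)/\rho\le\rho<0.448$. In either case $\Delta^2>0.12$.

*(b) $0\le\gamma\le0.4$.* Here $a\ge t_1$, so $M\ge4$, and (S.5) gives $\theta\le0.081$. Also $\Delta\ge t_1-0.6$, so $\Delta^2>0.086$.

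*(c) $0.4\le\gamma\le2/3$.* Here $\rho\le(1-t_1)/0.4$, so $M>6.7$ and $4L(M)<0.0003$. Let $\beta=(1-\gamma^2)^2/(64\gamma^2)$. By the arithmetic–geometric mean inequality,

$$\frac{1-\gamma^2}2-\frac{\gamma^2}R\le4\beta R\le\beta(R+1)^2 .$$

So (S.8) gives $h_\gamma\ge\ell-\beta D^2$ for $R\ge\gamma$. This also holds on $[0,\gamma]$, where the left side is zero and the right side is increasing. By (S.3) and (S.4),

$$\theta\le\chi^2+0.0003,\qquad\chi=(\gamma^{-1}-\gamma)/\sqrt{96}\ge0.085 .$$

Now $\Delta-\chi\ge t_1-\sqrt{1/5+\gamma^2}-\chi$. The right side is concave in $\gamma$ and exceeds $0.006$ at both endpoints. Hence $\Delta^2-\chi^2>0.006\times0.17>0.0003$.

*(d) $2/3\le\gamma<1$.* This range contains the equality case, and we show that $\theta\le0$. Here $\rho\le\frac32(1-t_1)$, so $M>11$. Put

$$R_0=\sqrt{7/3},\qquad u(R)=\tfrac34R(R+1)^2(R+R_0),\qquad\beta=1/u(R_0)\in(0.04,0.05),$$

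and

$$q(R)=\ell(R)+\tfrac12(1-\gamma^2)\,\beta D^2\big(1-\tfrac34D\big).$$

By (S.4), $\mathbb Eq(R)\ge(1-\gamma)^2$. So by (S.3) it suffices to show that $q\le h_\gamma-h_M$ on $[0,\infty)$.

For $R\ge\gamma$, (S.8) gives

$$h_\gamma(R)-q(R)=\frac{(1-\gamma^2)(R-1)^2}{2R}\Big[\frac{2\gamma^2}{1-\gamma^2}-R-\beta u(R)(R_0-R)\Big].$$

Since $u$ is increasing, $\beta u(R)(R_0-R)\le R_0-R$. The bracket is thus at least $1.6-R_0>0$. This settles $\gamma\le R\le M$, where $h_M=0$.

For the remaining values of $R$, note that

$$\frac{2q(R)}{1-\gamma^2}\le0.4+D+\beta D^2\big(1-\tfrac34D\big).$$

The right side is negative at $D=-1$ and for $D\ge120$. Hence $q<0\le h_\gamma-h_M$ for $R\ge M$. On $0\le R\le\gamma$, $q$ is a convex function of $D$ and is nonpositive at both endpoints. So $q\le0=h_\gamma-h_M$ there too. ∎

### S.5 Proof of Lemma 4.1

By symmetry, let $\lambda$ be nondecreasing. Put $\mu=\lambda-\lambda_{\lceil n/2\rceil}\mathbf 1$. Then $w_i\mu_i\ge0$ for every $i$, so $\nu=\sum|w_i||\mu_i|$.

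On each half of $[n]$, the sequences $|w_i|$ and $|\mu_i|$ are similarly ordered, and the average of $|w_i|$ is at least $1/(2\sqrt n)$. Chebyshev's sum inequality gives

$$\|\mu\|_1\le2\sqrt n\,\nu .$$

Let $m=\lceil\sqrt{nb_n}\,\rceil$, and let $E$ consist of the first $m$ and last $m$ indices. Let $\mu^E$ equal $\mu$ on $E$ and zero elsewhere, and write $\lambda^0=\mu^E+r$. On $E$ we have $|w_i|\ge(1-2m/n)\sqrt{3/n}$. Off $E$, monotonicity gives $|\mu_i|\le\|\mu\|_1/m$. Therefore

$$\frac{\|\mu^E\|_1^2}n\le\frac{\nu^2}{3(1-2m/n)^2},\qquad\|r\|_1\le4\sqrt n\,\nu,\qquad\|r\|_\infty\le\frac{4\sqrt n\,\nu}m,\qquad\frac{\|r\|_2^2}n\le\frac{16\nu^2}m .\tag{S.9}$$

Let $K=(k_n(i-j))_{i,j}$. Since $|x^TKy|\le(2b_n+1)\|x\|_1\|y\|_\infty$, (S.9) gives

$$Q(\lambda)=\frac1n(\mu^E)^TK\mu^E+O\Big(\frac{b_n}m\nu^2\Big),\qquad s^2(\lambda)=\frac{\|\mu^E\|_2^2}n+o(\nu^2).$$

For large $n$, the two blocks of $E$ are more than $b_n$ apart, and $\mu$ does not change sign within either block. Hence

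$$\frac{\|\mu^E\|_2^2}n-o(\nu^2)\le Q(\lambda)\le\frac{\|\mu^E\|_1^2}n+o(\nu^2).\tag{S.10}$$

This proves the bounds on $Q(\lambda)$.

Summability of the autocovariances gives $\operatorname{Var}(x^TX)\le C\|x\|_2^2$ for every $x$. Also,

$$\|K\lambda^0\|_2^2\le\|K\lambda^0\|_\infty\|K\lambda^0\|_1\le(2b_n+1)\|\lambda^0\|_1^2\le Cb_nn\nu^2 .$$

So the cross term in $Q(X+\lambda)$ is $O_p(\nu\sqrt{b_n/n})$. Since $\tau^2>\epsilon$, the expansion of $\hat\tau^2(Y)$ follows. In the same way,

$$s^2(Y)=s^2(X)+s^2(\lambda)+O_p\big(s(\lambda)/\sqrt n\big)\ge s^2(X)-O_p(1/n).\tag{S.11}$$

Finally, $s^2(X)\overset p\to\sigma^2>\epsilon$. ∎

### S.6 Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.1.** Take any sequence of monotone $\lambda$ with $\nu(\lambda)$ bounded. By Lemma 4.1, we may pass to a subsequence along which $\nu(\lambda)$, $Q(\lambda)$, $s(\lambda)$ and the law of (4.1) converge. The limit law $G$ has a nondegenerate Gaussian component, so its c.d.f. is continuous and strictly increasing.

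Given $X$, $G_{a(Y)}$ is the law of $n^{-1/2}\sum(X_i^0+\lambda_i^0)V_i/s(Y)$. By (S.11), $s^2(Y)=\sigma^2+s^2(\lambda)+o_p(1)$. We have $\bar X\overset p\to0$ and $n^{-1}\sum_EX_i^2\overset p\to0$. Together with (S.9), this shows that the numerator differs by $o_p(1)$, in conditional $L^2$, from

$$n^{-1/2}\sum_{i\notin E}X_iV_i+n^{-1/2}\sum_{i\in E}\mu_iV_i .$$

These two sums are conditionally independent. Stationarity and ergodicity give $\max_i|X_i|=o_p(\sqrt n)$ and $n^{-1}\sum_{i\notin E}X_i^2\overset p\to\sigma^2$. By Lindeberg's theorem, the conditional law of the first sum converges in probability to $N(0,\sigma^2)$. The second sum differs from $n^{-1/2}\sum\lambda_i^0V_i$ by $o(1)$ in $L^2$.

Hence $G_{a(Y)}\to G$ uniformly, in probability. By Theorem 3.1, the permutation critical value is $c_n(\lambda)+o_p(1)$. By Lemma 4.1,

$$T(Y)=\frac{\nu(X)+\nu(\lambda)}{\sqrt{\tau^2+Q(\lambda)}}+o_p(1).$$

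The result follows from Slutsky's theorem. ∎

**Proof of Theorem 4.2.** (i) We have $\nu(Y)=\nu(\lambda)(1+o_p(1))$, and Lemma 4.1 gives $\hat\tau^2(Y)\le\nu(\lambda)^2(\frac13+o_p(1))$. So for each $\delta>0$, $T(Y)\ge\sqrt3-\delta$ with probability tending to one. By Theorem 3.1, Lemma 3.1 and the density bound in S.1, with probability tending to one,

$$\hat p_n(Y)\le1-G_{a(Y)}(\sqrt3-\delta)+o(1)\le\alpha_*+\delta+o(1).$$

(ii) Here $\nu(\lambda)\sim2\sqrt3h_n/\sqrt n$. Since $k_n(1)\to1$, we also have $Q(\lambda)\sim4h_n^2/n$. Thus $T(Y)\overset p\to\sqrt3$. Because $\|X\|_2=o_p(h_n)$, the vector $a(Y)$ is within $o_p(1)$ of $(0,\dots,0,1,1)/\sqrt2$ in Euclidean norm. Theorem 3.1 gives

$$\hat p_n(Y)\overset p\to\mathbb P(U_1+U_2>\sqrt2)=\alpha_* .\qquad∎$$

**Proof of Theorem 4.3.** If $\nu(\lambda)\to-\infty$, then $T(Y)<0$ with probability tending to one. Theorem 3.1 then gives $\psi_n(\lambda)\to0$. By passing to subsequences, it suffices to consider bounded $\nu(\lambda)\le0$, where Theorem 4.1 applies.

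(i) For $x\ge0$, adding an independent symmetric variable to $\sigma Z$ cannot decrease $\mathbb P(\sigma Z>x)$. Writing $s=s(\lambda)$, we get $c_n(\lambda)\ge z\sigma/\sqrt{\sigma^2+s^2}$. Since $Q(\lambda)\ge s^2-o(1)$ and $\tau\le\sigma$,

$$c_n(\lambda)\sqrt{\tau^2+Q(\lambda)}\ge z\sigma\sqrt{\frac{\tau^2+s^2}{\sigma^2+s^2}}-o(1)\ge z\tau-o(1).$$

So $e(X)\le\alpha$, and $\lambda=0$ gives equality.

(ii) Put $t=\sqrt{1-4\alpha}\in[2/\sqrt5,1)$. By Theorem 3.2, $1-G_a(\sqrt3t)\ge(1-t^2)/4=\alpha$ for every $a$. The law of (4.1) is a weak limit of laws $G_a$, and its c.d.f. is continuous and strictly increasing. Hence $c_n(\lambda)\ge\sqrt3t$. Theorem 4.1 now gives $e(X)\le\Phi(-\sqrt3t)$.

For sharpness, let $a_1\ge a_2>0$ be the extremal weights in Theorem 3.2. For $H>0$, take $\lambda=-H\sqrt n\,(0,\dots,0,a_2,a_1)$, and put $A=H(a_1+a_2)$. Then $\nu(\lambda)\to-\sqrt3A$ and $Q(\lambda)\to A^2$, so

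$$\psi_n(\lambda)\to\Phi\Big(-\sqrt3A/\tau-c_H\sqrt{1+A^2/\tau^2}\Big),$$

where $c_H$ is the $1-\alpha$ quantile of $(\sigma Z+Ha_1V_1+Ha_2V_2)/\sqrt{\sigma^2+H^2}$.

Take Gaussian AR(1) noise with fixed variance $\sigma^2>\epsilon$, and let its coefficient tend to one, so that $\tau\to\infty$. Choose $H=\sqrt{\sigma\tau}$. Then $A/\tau\to0$ and $H/\sigma\to\infty$. By the equality case of Theorem 3.2, $c_H\to\sqrt3t$. The displayed limit therefore tends to $\Phi(-\sqrt3t)$. ∎

### S.7 Proof of Theorem 5.1

The vector $\tilde w-w$ has entries summing to zero, and $\|\tilde w-w\|_2^2=2\sqrt{m/n}\to0$. Hence $\tilde\nu(X)-\nu(X)\overset p\to0$. Also, for every $y$,

$$\mathbb E\big(\tilde\nu(y_\Pi)-\nu(y_\Pi)\big)^2=\frac n{n-1}\,s^2(y)\,\|\tilde w-w\|_2^2 .$$

The argument in S.1 therefore applies to $\tilde\nu/\hat\tau$, with an error tending to zero uniformly over $s^2(y)\ge\epsilon$.

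For monotone $\lambda$, the quantities $\tilde\nu(\lambda)$ and $\nu(\lambda)$ have the same sign, and

$$|\tilde\nu(\lambda)|=|\nu(\lambda)|+\eta_n\|\mu^E\|_1/\sqrt n .$$

This proves the last assertion of the theorem. Since $\eta_n\to\infty$, it also shows, with (S.10) and Lemma 4.1, that $Q(\lambda)$ and $s^2(\lambda)$ are $o(\tilde\nu(\lambda)^2)$. Thus

$$\hat\tau^2(Y)=\tau^2+o_p\big(1+\tilde\nu(\lambda)^2\big).$$

By passing to subsequences, we need consider only two cases.

If $\tilde\nu(\lambda)$ is bounded, then $\hat\tau(Y)\overset p\to\tau$ and $s(\lambda)\to0$. As in the proof of Theorem 4.1, the critical value is $c_n(\lambda)+o_p(1)=z+o_p(1)$. The power formula follows.

If $\tilde\nu(\lambda)\to\pm\infty$, the statistic tends to $\pm\infty$ in probability. The critical value is bounded in probability, because every $G_a$ has mean zero and variance one. So $\tilde\psi_n(\lambda)$ tends to $1$ or $0$ respectively, in agreement with the formula. ∎
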